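# Optimal Risk Bounds for Sequential Stopping with Stage-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping pipeline passes an example through S classifiers and pays a cost that depends on where the example stops. Kan and Shelton bounded its risk by an empirical ramp loss plus a cost-weighted sum of Gaussian complexities, which can grow like S². In this paper, we determine the optimal way to combine the costs and complexities of the stages. For arbitrary stage classes and a margin loss, the answer is a Euclidean norm with an entropy correction. It grows like √(S log S) for comparable stages and contains no logarithm of the sample size. For the original ramp loss and kernel classes, exactly one more term is needed. For large samples, both bounds are tight up to an absolute constant for every profile of costs and norm constraints.

## 1 Introduction

An inspection line may discard a part after any one of its tests. A detector may abandon an image window at any resolution. Such systems are trained as a whole, and their stages are rarely alike. Early stages tend to be simple and to commit large costs, while later stages may be complex and have little left to decide. A useful risk bound should say how these differences affect the amount of data required.

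Kan and Shelton [1] introduced the *catenary support vector machine* (catSVM) for this setting. Their main theorem bounds the risk by the empirical value of a ramp loss $\hat L$, a confidence term, and a constant multiple of

$$\sum_{\ell=1}^S\gamma_\ell\sum_{j=1}^{\ell}G_N(F_j). \tag{1}$$

Here $\gamma_\ell$ is the largest incremental cost at stage $\ell$, and $G_N(F_j)$ is the Gaussian complexity of the $j$-th stage class.

This bound does not use the fact that an example stops only once. We show that the right way to combine the stages is the function

$$\Psi(v)=\Big(\sum_j v_j^2\ln\frac{e\|v\|_2^2}{v_j^2}\Big)^{1/2}, \tag{2}$$

where $v_j$ is the worst-case Gaussian complexity of stage $j$ times the range of costs still at stake there. Theorem 1 proves this for a margin loss and arbitrary classes. Theorem 2 keeps the ramp loss and improves (1) term by term. Theorem 3 gives the exact order for the ramp loss with kernel classes. Theorem 4 shows that Theorems 1 and 3 cannot be improved.

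## 2 Related Work

The bound (1) adapts the analysis of chained boosting [2], which rests on Bartlett and Mendelson [3]. Trapeznikov et al. [4] give margin bounds for a two-stage boosted system. DeSalvo et al. [5] bound the error of deep cascades using the complexities of the node classes and the fraction of points classified correctly at each leaf.

General composition results also apply. Suppose the costs lie in $\{0,1\}$ and every stage has worst-case complexity $G$. Then (1) can be of order $S^2G$. Maurer's contraction inequality [6] gives $SG$. The inequality of Foster and Rakhlin [7] gives $\sqrt S\,G$ times a factor of order $\log^{3/2+\epsilon}N$. Attias and Kontorovich [8] bound the fat-shattering dimension of aggregated classes, with a squared logarithm or a factor $\log^{1+\epsilon}S$ for general classes. The Rademacher bounds they give or survey for maxima of linear classes have order $\sqrt{S\log S/N}$ times a power of $\log N$.

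Our results differ from these in two ways. First, in the case just described we obtain $\sqrt{S\log(eS)}\,G$ for arbitrary classes, with no further factor. Second, we find the optimal dependence on unequal costs. This requires sharing the examples among stages of different cost scales, and it reveals a difference between margin and ramp losses that is absent for binary costs.

We use several ideas from other work. Partial concept classes were developed by Alon et al. [9]. We rely on a covering theorem for them due to Alon, Hanneke, Moran and Waknine [10], who also align successive covers so that they can be chained. Our moving thresholds serve the same purpose. The first step of Lemma 4 is the net theorem of Bourneuf et al. [11], and the lemma is in the spirit of the halfspace containers of Braverman et al. [12]. We also use an offset maximal inequality as in Liang et al. [13] and perceptron covers as in Zhang [14]. Our first lower bound combines, across stages, a $\sqrt{p\ln(1/p)}$ effect known for a single halfspace [15,16].

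## 3 Sequential Stopping Problem

We use the model of [1,2]. An example $z=(x,c)$ has features $x_j$ for stages $j=1,\ldots,S$ and a cost vector $c=(c_1,\ldots,c_{S+1})$ from a bounded set $\mathcal C$. A pipeline is a tuple $f\in F_1\times\cdots\times F_S$ of real-valued functions. When the example is clear we write $f_j$ for $f_j(x_j)$. The loss is $L=c_\tau$, where $\tau$ is the first stage with $f_\tau<0$, or $S+1$ if there is none.

The training set consists of $N$ independent examples from a distribution $P$. We write $\hat P_N$ and $\hat{\mathbf E}_N$ for empirical frequencies and means, and assume the usual measurability of suprema. The letter $\kappa$ denotes a positive absolute constant that may change between occurrences.

The range of costs at stake at stage $j$ is

$$D_j=\sup_{c\in\mathcal C}\ \max_{k,l\ge j}(c_k-c_l),$$

so $D_1\ge\cdots\ge D_{S+1}=0$. Let $\Delta$ be the length of the smallest interval containing all entries of all vectors in $\mathcal C$.

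## 4 Loss Bounds

Put $m_j=\min_{k\ge j}c_k$. The incremental costs of [1] are $\alpha_j=m_{j+1}-m_j$ and $\beta_j=c_j-m_j$, and $\gamma_j=\sup_{c\in\mathcal C}(\alpha_j+\beta_j)$. Define

$$e_j=\max(-f_1,\ldots,-f_{j-1},f_j)\quad(j\le S),\qquad e_{S+1}=\max(-f_1,\ldots,-f_S).$$

With $\phi(v)=\int_0^1 I[v\le\rho]\,d\rho$, the loss minimized by catSVM is

$$\hat L=m_1+\sum_{j=1}^S\Big[\alpha_j\,\phi\big(\max_{k\le j}(-f_k)\big)+\beta_j\,\phi(e_j)\Big].$$

We also use the *margin loss* and its average,

$$L_\rho=\max\{c_j: e_j\le\rho\}\quad(\rho\ge0),\qquad L^\circ=\int_0^1L_\rho\,d\rho .$$

Thus $L_\rho$ is the worst cost obtainable by moving each score by at most $\rho$ and breaking ties adversely.

**Lemma 1.** *(i) $L\le L_0\le L^\circ\le\hat L$. (ii) $D_j-D_{j+1}\le\gamma_j$. (iii) If $c_{\ell+1}=\cdots=c_{S+1}$, then deleting the stages after $\ell$ does not change $L_\rho$.*

*Proof.* (i) We have $e_\tau\le0$, and $L_\rho$ is nondecreasing in $\rho$. Next, $c_j=m_1+\sum_{k<j}\alpha_k+\beta_j$, where $\beta_{S+1}=0$. If $e_j\le\rho$, then $\max_{l\le k}(-f_l)\le\rho$ for all $k<j$. Incremental costs are nonnegative, so $L_\rho$ is at most the expression for $\hat L$ with $\phi(v)$ replaced by $I[v\le\rho]$. Now integrate.

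(ii) Adjoining $c_j$ to $c_{j+1},\ldots,c_{S+1}$ lowers the minimum by $\alpha_j$ and raises the maximum by at most $\beta_j$.

(iii) Some $j>\ell$ has $e_j\le\rho$ exactly when $\max_{k\le\ell}(-f_k)\le\rho$. For the converse direction, take the first $j>\ell$ with $f_j<0$, or $j=S+1$ if there is none. ∎

## 5 Performance Bounds

We first define the complexities that appear in the bounds.

**Definition 1.** *For independent standard Gaussians $g_i$, let $\hat G_N(F)=\mathbf E_g\sup_{f\in F}|\frac2N\sum_{i=1}^N g_if(x_i)|$. Its mean over the sample is $G_N(F)$. Its supremum over all $x_1,\ldots,x_N$ is $\bar G_N(F)$. We abbreviate $\bar G_j=\bar G_N(F_j)$.*

In (2), zero coordinates contribute zero. The function $\Psi$ is continuous and satisfies $\|v\|_2\le\Psi(v)\le\sqrt{\ln(eS)}\,\|v\|_2$. It increases in each $|v_j|$, since the derivative of $\Psi^2$ with respect to $v_j^2$ is $\ln(e\|v\|_2^2/v_j^2)$.

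**Theorem 1.** *Let $F_1,\ldots,F_S$ be arbitrary classes, $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, every pipeline satisfies*

$$\mathbf E[L]\le\hat{\mathbf E}_N[L_\rho]+\frac\kappa\rho\,\Psi(D_1\bar G_1,\ldots,D_S\bar G_S)+\Delta\sqrt{\frac{\ln(1/\delta)}{2N}} .$$

The next two theorems are stated for $L^\circ$. By Lemma 1(i), they also hold for the catSVM loss $\hat L$.

**Theorem 2.** *For arbitrary classes, with probability at least $1-\delta$, every pipeline satisfies*

$$\mathbf E[L]\le\hat{\mathbf E}_N[L^\circ]+\kappa\sum_{\ell=1}^S(D_\ell-D_{\ell+1})\min\Big\{\sum_{j\le\ell}G_N(F_j),\ \Psi(\bar G_1,\ldots,\bar G_\ell)\Big\}+\Delta\sqrt{\frac{\ln(1/\delta)}{2N}} .$$

By Lemma 1(ii), each term of this sum is at most the corresponding term of (1). Moreover, its weights add up to $D_1$, whereas the $\gamma_\ell$ can add up to $SD_1$. For kernel classes we can do better.

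**Theorem 3.** *Let $F_j$ be the ball of radius $B_j$ in the Hilbert space of a kernel with $K_j(x,x)\le R_j^2$. Put $b_j=B_jR_j$ and suppose $N\ge\|b\|_2^4$. With probability at least $1-\delta$, every pipeline satisfies*

$$\mathbf E[L]\le\hat{\mathbf E}_N[L^\circ]+\frac\kappa{\sqrt N}\Big[\Psi(D_1b_1,\ldots,D_Sb_S)+\sum_{\ell=1}^S(D_\ell-D_{\ell+1})\Big(\sum_{j\le\ell}b_j^2\Big)^{1/2}\Big]+\Delta\sqrt{\frac{\ln(1/\delta)}{2N}} .$$

In each theorem, consider the supremum over $f$ of the risk minus the empirical term. Replacing one example changes it by at most $\Delta/N$. By McDiarmid's inequality [17], it suffices to bound its expectation by the middle term, and this is what we prove.

### 5.1 Approximating One Stage

A class *shatters $x_1,\ldots,x_n$ with gap $w$* if there are levels $v_i$ such that every choice between $f(x_i)\le v_i$ and $f(x_i)\ge v_i+w$, made for all $i$, is realized by some $f$ in the class.

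**Lemma 2.** *If $F$ shatters $n\le N$ points with gap $w$, then $n\le\pi N\bar G_N(F)^2/w^2$.*

*Proof.* Repeat each point $k=\lfloor N/n\rfloor\ge N/(2n)$ times and pad the sample to length $N$. By Jensen's inequality, the padding does not decrease the expected supremum. Choose $f$ according to the signs of the $n$ Gaussian block sums. This gives $\bar G_N(F)\ge\frac2N\cdot\frac{nw}2\sqrt{2k/\pi}\ge w\sqrt{n/(\pi N)}$. ∎

We write a partial concept as a pair of sets $A\subseteq U$. It is positive on $A$, negative outside $U$, and undefined elsewhere. The *dimension* of a family of pairs is the largest size of a set on which every positive/negative pattern is realized. The *errors* of a set $V$ for $(A,U)$ are the points of $(A\setminus V)\cup(V\setminus U)$. We need the following covering theorem.

**Lemma 3** ([10], Section 2.2.1). *Consider a family of pairs of dimension at most $d$ on $n$ points, and let $0<\eta\le1/2$. There is a collection of at most $\exp(\kappa d\ln^2(1/\eta))$ sets that contains, for each pair, a set with at most $\eta n$ errors.*

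Applying Lemma 3 to every stage would require $\eta$ of order $1/S$ and would cost a squared logarithm. The next lemma instead makes the number of errors proportional to the number of points that the approximation selects. These numbers can be summed along a pipeline.

**Lemma 4.** *Let $F$ be a class on a set $R$ of at most $n$ points, which shatters at most $d$ points with gap $w/2$. For $f\in F$, let $\mathrm{err}_f(V)$ be the number of errors of $V$ for the pair $A_f=\{f\le0\}$, $U_f=\{f<w\}$. Given $\eta,q\in(0,1]$, there is a random family $\mathcal V$ of subsets of $R$ that always satisfies*

$$\ln|\mathcal V|\le\kappa d\ln(e/q)\ln^2(e/\eta),$$

*and such that, for each fixed $f\in F$,*

$$\mathbf E\min_{V\in\mathcal V}\big(\mathrm{err}_f(V)-\eta|V|\big)\le\eta qn .$$

*Proof.* We may take $d$ to be an integer and $R$ nonempty. If $d=0$, the single set $\bigcup_fA_f$ has no errors for any $f$. Let $d\ge1$ and $Y_f=\{f\le w/2\}$. Both families $(A_f,Y_f)$ and $(Y_f,U_f)$ have dimension at most $d$.

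*Step 1: nets.* Let $t$ be a sufficiently large absolute integer multiple of $d$. Say that a tuple $s\in R^t$ *certifies* $W\subseteq R$ if

$$|W\setminus Y_f|\le|W|/4\quad\text{for every $f$ with }s\in A_f^t .$$

We claim that at least half of the tuples in $W^t$ certify a given nonempty $W$.

Draw $s,s'$ independently and uniformly from $W^t$. If $s$ fails with witness $f$, then with probability at least $1/2$ the tuple $s'$ has at least $t/8$ entries outside $Y_f$. Condition on the unordered pairs $\{s_i,s_i'\}$ and apply Lemma 3 to $(A_f,Y_f)$ on these $2t$ positions, with accuracy $1/32$. In the event just described, some set in the collection omits at least $t/16$ more entries of $s'$ than of $s$. Under random swaps within pairs, Hoeffding's inequality and a union bound show that this has probability at most $e^{\kappa d-t/512}\le1/4$. The claim follows.

*Step 2: one set for each tuple.* Given $s$, build a set $W(s)$ as follows. Start from the empty set. While some set certified by $s$ has more than half of its points outside the current union, add that set. The result contains at least half of every set certified by $s$. The sizes of the added sets sum to at most $2|W(s)|$. Hence

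$$|W(s)\setminus Y_f|\le|W(s)|/2\quad\text{whenever }s\in A_f^t. \tag{3}$$

*Step 3: the family.* Put $\zeta=\eta q/2$, $m=\lceil\log_2(3/\eta)\rceil$ and $J=\lceil2\zeta^{-t}\ln(m/\zeta)\rceil$. Draw $m$ independent pools, each consisting of $J$ independent uniform tuples from $R^t$. For every choice of at most one tuple per pool, let $W$ be the union of the corresponding sets $W(s)$. Put into $\mathcal V$ the subsets of $W$ given by Lemma 3 for the pairs $(Y_f\cap W,U_f\cap W)$, with accuracy $\eta/(8m)$. Then

$$\ln|\mathcal V|\le m\ln(J+1)+\kappa d\ln^2(8m/\eta)\le\kappa d\ln(e/q)\ln^2(e/\eta).$$

*Step 4: the errors.* Fix $f$ and visit the pools in order. Let $A'$ be the part of $A_f$ not yet covered. If $|A'|\le\zeta n$, skip the pool. Otherwise choose from it a tuple $s\in(A')^t$ that certifies $A'$. Then $W(s)$ covers at least half of $A'$. By Step 1, each candidate qualifies with probability at least $\zeta^t/2$. So all the required choices exist, except with probability at most $\zeta$.

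Suppose they exist, and let $W$ be the resulting union. By (3), $|W|\le2m|Y_f\cap W|$. Some $V\in\mathcal V$ with $V\subseteq W$ therefore has at most $\frac\eta4|Y_f\cap W|$ errors for $(Y_f\cap W,U_f\cap W)$. It follows that $|Y_f\cap W|\le\frac43|V|$, and that $V$ has at most $\frac\eta3|V|$ errors for $(A_f,U_f)$ inside $W$. Outside $W$, either $|A_f\setminus W|\le\zeta n$ or

$$|A_f\setminus W|\le\frac{|A_f\cap W|}{2^m-1}\le\frac{2\eta}3|V| .$$

Thus $\mathrm{err}_f(V)\le\eta|V|+\zeta n$. On the exceptional event there are at most $n$ errors, so the expectation is at most $2\zeta n=\eta qn$. ∎

### 5.2 The Margin Loss

For $a\ge0$ and $\rho>0$, define $\psi(f,z,+1)=L_a(f,z)$ and $\psi(f,z,-1)=-L_{a+\rho}(f,z)$.

**Proposition 1.** *For any examples $z_1,\ldots,z_n$ with $n\le N$, and independent uniform signs $\varepsilon_i$,*

$$\mathbf E_\varepsilon\sup_f\sum_{i=1}^n\psi(f,z_i,\varepsilon_i)\le\frac\kappa\rho\sqrt{nN}\ \Psi(D_1\bar G_1,\ldots,D_S\bar G_S).$$

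*Proof.* We express a loss between $L_a$ and $L_{a+\rho}$ through a sequence of yes/no tests, in which each example says yes at most twice. We then approximate the answers with increasing accuracy and sum the increments.

Subtracting $c_{S+1}$ from all costs of an example does not change the left side. So assume $c_{S+1}=0$ and $|c_j|\le D_j$. By Lemma 1(iii), assume $D_S>0$. We use the $\bar G_j$ only as upper bounds, so by continuity we may take them positive. Write $\Psi_*$ for the value of $\Psi$ in the statement, and put

$$q_j=\frac{D_j^2\bar G_j^2}{\sum_lD_l^2\bar G_l^2},\qquad T_r=2^{-r}D_1 .$$

Assign stage $j$ to the *round* $r(j)$ for which $T_{r(j)+1}<D_j\le T_{r(j)}$, and set $r(S+1)=r(S)$.

*Step 1: the tests.* Each test concerns a stage $j$ and has a center $\mu$. A yes is *valid* if $f_j<\mu+\rho/2$, and a no is valid if $f_j>\mu-\rho/2$. Let $\xi$ be uniform on $(0,1)$. Round $r=0,\ldots,r(S)$ consists of its stop tests followed by its cost tests, each in order of stage.

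- There is a *stop test* for each $j\le S$ with $r(j)=r$. Its center is $-a-\rho/2$. It is put to the examples that have not said yes to an earlier stop test. Let $\sigma$ be the stage at which an example says yes to a stop test, or $S+1$ if it never does.
- There is a *cost test* $(r,j)$ for each $j\le S$ with $r(j)\le r$. Its center is $a+\rho/2$. It is put to the examples that have not said yes to an earlier cost test and that satisfy $r(\sigma)\ge r$, $j<\sigma$ and $c_j>\theta_r$, where
$$\theta_r=\begin{cases}(1+\xi)T_{r+1}&\text{if }r<r(\sigma),\\(2\xi-1)T_r&\text{if }r=r(\sigma).\end{cases}$$

The conditions on $\sigma$ are determined by the stop tests of rounds at most $r$.

Each example receives one payoff $y$. If it says yes to a cost test in round $r$, it is paid $T_r$ in that round. Otherwise it is paid in round $r=r(\sigma)$, receiving $T_r$ if $c_\sigma>\theta_r$ and $-T_r$ if not.

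Let $Q(v)=T_r$ for the first $r\le r(\sigma)$ with $v>\theta_r$, and let $Q(v)=-T_{r(\sigma)}$ if there is no such $r$. For fixed $\sigma$, this is unbiased rounding to the grid $-T_{r(\sigma)},T_{r(\sigma)},\ldots,T_1,T_0$. Precisely,

$$\mathbf E_\xi Q(v)=\max(v,-T_{r(\sigma)})\qquad(v\le T_0). \tag{4}$$

We claim that an example whose answers are all valid satisfies

$$Q(L_a)\le y\le Q(L_{a+\rho}),\qquad L_{a+\rho}\ge-T_{r(\sigma)}. \tag{5}$$

Validity gives $f_j>-a-\rho$ for $j<\sigma$, and $f_\sigma<-a$ if $\sigma\le S$. Hence $e_\sigma\le a+\rho$, and so $L_{a+\rho}\ge c_\sigma\ge-T_{r(\sigma)}$. A yes to a cost test for stage $j$ likewise gives $e_j\le a+\rho$. Therefore $y=T_r$ implies $L_{a+\rho}>\theta_r$, which proves the upper bound on $y$.

For the lower bound, suppose $Q(L_a)=T_r$, and take $j$ with $e_j\le a$ and $c_j=L_a>\theta_r$. Then $j\le\sigma$. Also $r(j)\le r$: this is immediate if $r=r(\sigma)$, and otherwise it follows from $D_j\ge c_j>T_{r+1}$. If $j=\sigma$, the payoff rule gives $y\ge T_r$. If $j<\sigma$, then $f_j\le a$, so a no to test $(r,j)$ would be invalid. The example therefore says yes to that cost test or to an earlier one, and again $y\ge T_r$. This proves (5).

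*Step 2: approximate answers.* We run all the tests on the $n$ examples at levels $k=0,1,2,\ldots$. At level 0 every answer is no. Put

$$u_k=(1-2^{-k})\rho/2,\qquad w_k=u_k-u_{k-1},\qquad\eta_k=16^{-k}.$$

Consider at level $k\ge1$ a test in round $r$, with stage $j$ and center $\mu$. Let $R$ be the set of examples to which it is put. Define

$$g(z)=\begin{cases}\mu+u_{k-1}&\text{if $z$ said yes to this test at level }k-1,\\ \mu-u_k&\text{otherwise.}\end{cases}$$

Apply Lemma 4 to $F_j-g$ on $R$, with $w=w_k$, $\eta=\eta_k$ and $q=q_j2^{-(r-r(j))}$. By Lemma 2 we may take $d\le\kappa4^kN\bar G_j^2/\rho^2$. The yes answers are the members of the set $V$ that attains the minimum in Lemma 4 for $f_j-g$, with ties broken in a fixed way.

The random families are drawn in advance, independently of $\xi$ and of each other, one for each level, test and possible pair $(R,g)$. Let $\omega$ denote these families together with $\xi$. For fixed $f$, the pair $(R,g)$ met at a test is independent of the families belonging to that level and test, so Lemma 4 applies conditionally. Note also that the answers to stop tests do not depend on $\xi$.

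At each level, the sizes $|V|$ sum to at most $2n$ and the parameters $q$ sum to at most 3. So for each $f$, the expected number of examples with an error at level $k$ is at most $5\eta_kn$.

On an example with no error at level $k$, a yes implies $f_j<\mu+u_k$ and a no implies $f_j>\mu-u_k$. In particular, its answers are valid. If it also has no error at level $k+1$, the definition of $g$ forces it to repeat each answer. By induction over the tests, it is then asked the same tests and gives the same answers at both levels. Let $n_k(f)$ count the examples whose sequences of tests and answers differ between levels $k-1$ and $k$. We obtain

$$\mathbf E_\omega\, n_k(f)\le10\eta_{k-1}n, \tag{6}$$

which holds trivially for $k=1$.

Let $y^k(f)\in\mathbb R^n$ be the vector of payoffs at level $k$, and let $p_i$ be the probability that example $i$ has an error at that level. All payoffs and losses lie in $[-T_0,T_0]$, and $\sigma$ is independent of $\xi$. So (4) and (5) give

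$$L_a(f,z_i)-3T_0p_i\le\mathbf E_\omega\, y_i^k(f)\le L_{a+\rho}(f,z_i)+3T_0p_i .$$

Consequently, for all $f$, $\varepsilon$ and $k\ge1$,

$$\sum_i\psi(f,z_i,\varepsilon_i)\le\mathbf E_\omega\langle\varepsilon,y^k(f)\rangle+15T_0\eta_kn. \tag{7}$$

*Step 3: the increments.* Fix $\omega$. Write $y^k-y^{k-1}=\sum_rv^{k,r}$, where $v^{k,r}(f)$ is the change in the vector of payments made in round $r$. Each example is paid once per level, so

$$\sum_r\|v^{k,r}(f)\|_2^2/T_r^2\le4n_k(f). \tag{8}$$

The vector $v^{k,r}(f)$ is determined by the sets chosen at levels at most $k$ in rounds at most $r$. The family used for each of these choices is determined by the earlier ones among them. Hence, as $f$ varies, $v^{k,r}$ takes at most $e^{h_{k,r}}$ values, where by Lemma 4 we may take

$$h_{k,r}=\kappa k^24^k\frac N{\rho^2}\sum_{j\le S:\ r(j)\le r}(1+r-r(j))^2\,\bar G_j^2\ln(e/q_j).$$

Since $T_r\le2\cdot2^{-(r-r(j))}D_j$, we have

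$$\sum_rT_r^2h_{k,r}\le\kappa k^24^kN\Psi_*^2/\rho^2. \tag{9}$$

For any set of at most $e^h$ vectors and any $\lambda>0$, the inequality $\cosh x\le e^{x^2/2}$ and Jensen's inequality give

$$\mathbf E_\varepsilon\max_v\Big(\langle\varepsilon,v\rangle-\frac\lambda2\|v\|_2^2\Big)\le\frac h\lambda .$$

Apply this in round $r$ with parameter $\lambda/T_r^2$, and sum over $r$. Using (8), then averaging over $\omega$ and using (6), we get

$$\mathbf E_\varepsilon\sup_f\mathbf E_\omega\langle\varepsilon,y^k(f)-y^{k-1}(f)\rangle\le20\lambda\eta_{k-1}n+\frac1\lambda\sum_rT_r^2h_{k,r}.$$

By (9), the best $\lambda$ makes the right side at most $\kappa k2^{-k}\sqrt{nN}\,\Psi_*/\rho$. These bounds are summable in $k$. The vector $y^0$ does not depend on $f$ and contributes mean zero. Letting $k\to\infty$ in (7) completes the proof. ∎

*Proof of Theorem 1.* Introduce an independent second sample $Z_1',\ldots,Z_N'$. By Jensen's inequality,

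$$\mathbf E\sup_f\big(\mathbf E[L_a]-\hat{\mathbf E}_N[L_{a+\rho}]\big)\le\frac1N\,\mathbf E\sup_f\sum_i\big(L_a(f,Z_i')-L_{a+\rho}(f,Z_i)\big).$$

After random swaps of $Z_i$ and $Z_i'$, the $i$-th summand becomes $\psi(f,Z_i',\varepsilon_i)+\psi(f,Z_i,-\varepsilon_i)$. Two applications of Proposition 1 give

$$\mathbf E\sup_f\big(\mathbf E[L_a]-\hat{\mathbf E}_N[L_{a+\rho}]\big)\le\frac\kappa\rho\,\Psi(D_1\bar G_1,\ldots,D_S\bar G_S). \tag{10}$$

Take $a=0$ and use $L\le L_0$. ∎

### 5.3 The Ramp Loss

We cannot integrate (10) over $\rho\in(0,1)$, because $1/\rho$ is not integrable. We handle small margins with a relative deviation bound.

**Lemma 5.** *Let $(A_f,U_f)$ be pairs of events and $m\ge2$ an integer. Suppose that on any $(m+1)N$ examples there is a collection of at most $e^h$ sets that contains, for each pair, a set with at most $\nu$ errors. Then*

$$\mathbf E\sup_f\big(\hat P_N(A_f)-mP(U_f)\big)\le\frac1N\Big(\nu+\frac h{\ln m}\Big).$$

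*Proof.* Draw $N$ groups of $m+1$ examples and choose one training example uniformly from each group. Call the others ghosts. By Jensen's inequality, we may replace $mNP(U_f)$ by the number of ghosts in $U_f$.

Condition on the groups. For $V$ in the collection, let $X_V$ be its number of training examples minus its number of ghosts. It suffices to show that $\mathbf E\max_VX_V\le h/\ln m$. A group with exactly one point in $V$ contributes the factor $\frac m{m+1}+\frac1{m+1}=1$ to $\mathbf E\,m^{X_V}$. Every other group makes a nonpositive contribution to $X_V$. Hence $\mathbf E\,m^{X_V}\le1$. Summing over $V$ and applying Jensen's inequality proves the claim. ∎

We now split the costs into binary layers $c_j^\theta=I[c_j-c_{S+1}>\theta]$, and mark the corresponding losses with a superscript $\theta$. Then

$$L_\rho=c_{S+1}-D_1+\int_{-D_1}^{D_1}L_\rho^\theta\,d\theta. \tag{11}$$

Say that $\theta$ has *depth* $\ell$ if $D_{\ell+1}<|\theta|<D_\ell$. These values of $\theta$ have measure $2(D_\ell-D_{\ell+1})$, and for them $c_j^\theta$ is constant over $j>\ell$. Put

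$$M=\min\Big\{1,\ \max\big(0,\min_{j:\,c_j^\theta=1}e_j\big)\Big\},$$

where an empty minimum is $+\infty$. Then $L_\rho^\theta=I[M\le\rho]$ for $0\le\rho<1$, and $L^{\circ\theta}=1-M$. By Lemma 1(iii), $M$ depends only on the scores $f_1,\ldots,f_\ell$. It is 1-Lipschitz in these scores for the maximum norm.

For any integer $k_*\ge4$,

$$M\le\tfrac12I[M>\tfrac1{16}]+\tfrac12I[M>\tfrac12]+\sum_{k=4}^{k_*-1}2^{-k}I[2^{-k-1}<M\le\tfrac1{16}]+2^{-k_*},$$

$$I[M>0]=\tfrac12I[M>0]+\tfrac12I[M>\tfrac14]+\tfrac12I[0<M\le\tfrac14].$$

Let $m(k)=\lfloor2^{k/2-1}\rfloor$. For $k\ge4$ we have $m(k)\ge2$, and $\sum_{k\ge4}2^{-k}m(k)\le1/2$. Taking the empirical mean of the first relation and the true mean of the second gives

$$\mathbf E[L_0^\theta]-\hat{\mathbf E}_N[L^{\circ\theta}]\le\tfrac12\big(\mathbf E[L_0^\theta]-\hat{\mathbf E}_N[L^\theta_{1/16}]\big)+\tfrac12\big(\mathbf E[L^\theta_{1/4}]-\hat{\mathbf E}_N[L^\theta_{1/2}]\big)+\Gamma_\theta, \tag{12}$$

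where

$$\Gamma_\theta=2^{-k_*}+\sum_{k=4}^{k_*-1}2^{-k}\Xi_k,\qquad \Xi_k=\sup_f\Big(\hat P_N(2^{-k-1}<M\le\tfrac1{16})-m(k)P(0<M\le\tfrac14)\Big).$$

In both proofs below we choose a scale $s>0$ and take $k_*=\max(4,\lceil\log_2(1/s)\rceil)$. Then $2^{-k_*}\le s$, and $2^ks<1$ for every $k$ in the sum. A zero scale is handled by passing to the limit.

*Proof of Theorem 2.* By (11), it suffices to bound the expected supremum of the left side of (12), for $\theta$ of depth $\ell$, by a constant times each of the two terms in the minimum.

For the first term, use $L_0^\theta\le L^{\circ\theta}=1-M$ and symmetrize with Gaussian multipliers. Since $M$ is also 1-Lipschitz for the Euclidean norm, the Sudakov–Fernique comparison inequality gives

$$\mathbf E_g\sup_f\sum_ig_iM(f,Z_i)\le\mathbf E_g\sup_f\sum_i\sum_{j\le\ell}g_{ij}f_j(X_{ij}),$$

where $X_{ij}$ denotes the stage-$j$ features of $Z_i$. This yields $\kappa\sum_{j\le\ell}G_N(F_j)$.

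For the second term, let $s=\Psi(\bar G_1,\ldots,\bar G_\ell)$. By (10) for the costs $c^\theta$, the first two terms on the right of (12) contribute at most $\kappa s$. It remains to bound $\mathbf E\,\Gamma_\theta$.

Suppose the pairs $(\{M>a+w\},\{M>a\})$, with $0\le a<a+w<1$, realize every pattern on $n\le N$ examples. Proposition 1 for the costs $c^\theta$ gives $n/2\le\kappa\sqrt{nN}\,s/w$. Subsets of shattered sets are shattered, so on any $3N$ examples these pairs have dimension at most $\kappa Ns^2/w^2$.

Put $x=2^ks<1$. Apply Lemma 3 with $\eta=x^{3/2}/2$, once for $(a,w)=(0,2^{-k-1})$ and once for $(a,w)=(1/16,3/16)$. Take all differences of a set from the first collection and a set from the second. For the pairs in $\Xi_k$, these sets satisfy the hypothesis of Lemma 5 with

$$m=2,\qquad \nu\le3Nx^{3/2},\qquad h\le\kappa Nx^2\ln^2(2/x)\le\kappa Nx^{3/2}.$$

Hence $\mathbf E\,\Xi_k\le\kappa(2^ks)^{3/2}$. Summing the geometric series gives $\mathbf E\,\Gamma_\theta\le\kappa s$. ∎

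*Proof of Theorem 3.* This time we integrate (12) over $\theta$ before taking the supremum. By (11),

$$\mathbf E[L]-\hat{\mathbf E}_N[L^\circ]\le\tfrac12\big(\mathbf E[L_0]-\hat{\mathbf E}_N[L_{1/16}]\big)+\tfrac12\big(\mathbf E[L_{1/4}]-\hat{\mathbf E}_N[L_{1/2}]\big)+\int_{-D_1}^{D_1}\Gamma_\theta\,d\theta .$$

The Cauchy–Schwarz inequality gives $\bar G_j\le2b_j/\sqrt N$. So (10) bounds the first two terms by the $\Psi$ term of the theorem. It remains to show that $\mathbf E\,\Gamma_\theta\le\kappa s$ at depth $\ell$, where now $s^2=\sum_{j\le\ell}b_j^2/N$.

On any $n$ points, $F_j$ has a maximum-norm cover of radius $\eta$ with at most $(2n+1)^{b_j^2/\eta^2}$ elements. To see this, start from $\tilde f=0$. While some point has $|f(x)-\tilde f(x)|>\eta$, add $\pm\eta K_j(x,\cdot)/R_j^2$ to $\tilde f$, with the sign of $f(x)-\tilde f(x)$. Each step lowers the squared Hilbert norm of $f-\tilde f$ by at least $\eta^2/R_j^2$. So there are at most $b_j^2/\eta^2$ steps, each with at most $2n$ possibilities.

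Cover the first $\ell$ stages with $\eta=2^{-k-3}$ and $n=(m(k)+1)N$. The resulting approximation $\tilde M$ is within $\eta$ of $M$. Therefore the set $\{2^{-k-2}\le\tilde M\le1/8\}$ has no errors for the pair in $\Xi_k$. The assumption on $N$ gives $s\le N^{-1/4}$, so $\ln N\le\kappa k_*$. Lemma 5 now yields

$$\mathbf E\,\Xi_k\le\kappa4^ks^2\,\frac{\ln(2n+1)}{\ln m(k)}\le\kappa4^ks^2\,\frac{k_*}k .$$

Finally, $\sum_{k<k_*}2^k/k\le\kappa2^{k_*}/k_*$, and $2^{k_*}<2/s$ whenever the sum in $\Gamma_\theta$ is nonempty. Thus $\mathbf E\,\Gamma_\theta\le\kappa s$. ∎

## 6 Lower Bounds

We show that both terms in Theorem 3 are necessary, even when all examples have the same cost vector. Fix any $D_1\ge\cdots\ge D_S>D_{S+1}=0$ and any $b_1,\ldots,b_S\ge1$. Let $\mathcal C$ consist of the vector $c_j=D_1-D_j$. Its cost ranges are the given $D_j$, and it has $\alpha_j=D_j-D_{j+1}$ and $\beta_j=0$. Let $F_j$ be the ball of radius $b_j$ for the kernel $I[x=x']$ on $[0,1]$. It consists of the functions with $\sum_xf(x)^2\le b_j^2$, and $\bar G_j\le2b_j/\sqrt N$.

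**Theorem 4.** *(a) There is a distribution such that, for all sufficiently large $N$ and for both $L'=L_{1/2}$ and $L'=\hat L$,*

$$\mathbf E\sup_f\big(\mathbf E[L]-\hat{\mathbf E}_N[L']\big)\ge\frac{\Psi(D_1b_1,\ldots,D_Sb_S)}{\kappa\sqrt N}.$$

*(b) There is a distribution such that, for all $N\ge\|b\|_2^2$, almost surely*

$$\sup_f\big(\mathbf E[L]-\hat{\mathbf E}_N[\hat L]\big)\ge\frac1{\sqrt{8N}}\sum_{\ell=1}^S(D_\ell-D_{\ell+1})\Big(\sum_{j\le\ell}b_j^2\Big)^{1/2}.$$

*Proof.* (a) Put $a_j=D_j^2b_j^2$, $\lambda_j=\ln(e\sum_la_l/a_j)$ and $H=\sum_ja_j\lambda_j$. Then $\sqrt H$ is the value of $\Psi$ in the statement. Let

$$d_j=\lfloor b_j^2\rfloor,\qquad r_j=\lceil4H/(a_j\lambda_j)\rceil .$$

We have $\sum_j1/r_j\le1/4$ and $r_j\le5H/(a_j\lambda_j)$. Also $\ln r_j\ge\lambda_j-\ln\lambda_j\ge\lambda_j/2$.

Let the features of different stages be independent, with $x_j$ uniform on $d_jr_j$ values arranged in $d_j$ groups of size $r_j$. We build $f$ stage by stage. In each group, select the value that is most frequent among the training examples reaching stage $j$. Set $f_j=-1$ on the selected values and $f_j=0$ elsewhere. Then $f_j\in F_j$ and $L=L_{1/2}=\hat L$.

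Let $N_j$ be the number of training examples that pass stage $j$, with $N_0=N$. Write $N_j=(1-1/r_j)N_{j-1}-E_j$, where the excess $E_j$ is nonnegative. A fresh example passes stage $\ell$ with probability $\pi_\ell=\prod_{j\le\ell}(1-1/r_j)\ge3/4$. The recursion gives $\pi_\ell-N_\ell/N\ge\frac3{4N}\sum_{j\le\ell}E_j$. Therefore

$$\mathbf E[L]-\hat{\mathbf E}_N[L]=\sum_\ell(D_\ell-D_{\ell+1})\Big(\pi_\ell-\frac{N_\ell}N\Big)\ge\frac3{4N}\sum_jD_jE_j. \tag{13}$$

There are finitely many possible selections, so $N_{j-1}/N\to\pi_{j-1}$ in probability. Given the earlier features, the stage-$j$ values of the surviving examples are independent and uniform. Apply the multinomial central limit theorem and Fatou's lemma. With independent standard Gaussians $g_i$, they give

$$\liminf_{N\to\infty}\frac{\mathbf E\,E_j}{\sqrt N}\ge\sqrt{\frac{\pi_{j-1}d_j}{r_j}}\ \mathbf E\max_{i\le r_j}g_i\ge\frac1\kappa\sqrt{\frac{d_j\ln r_j}{r_j}}\ge\frac{a_j\lambda_j}{\kappa D_j\sqrt H}.$$

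Substituting into (13) proves (a).

(b) Let all stages see the same uniform point of $[0,1]$. Put $\Sigma_\ell=\sum_{j\le\ell}b_j^2$. Divide the stages into consecutive groups. The first group is $\{1\}$. Each later group ends as soon as $\Sigma_\ell$ has at least doubled since the end of the previous group. Set $f_j=0$ for any stages left after the last complete group.

Consider a complete group, and let $W$ be the sum of its $b_j^2$. Distribute the $N$ training points among its stages, giving stage $j$ at most $\lceil Nb_j^2/W\rceil\le2Nb_j^2/W$ points. Let $f_j=-\sqrt{W/(2N)}$ on those points and $f_j=0$ elsewhere. Then $f_j\in F_j$ and $|f_j|\le1$.

A fresh example passes every stage almost surely, so $\mathbf E[L]=D_1$. For each $\ell$, the last group completed by stage $\ell$ has $W\ge\Sigma_\ell/4$. So every training example has $\max_{j\le\ell}(-f_j)\ge\sqrt{\Sigma_\ell/(8N)}$, and

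$$\hat L\le\sum_\ell(D_\ell-D_{\ell+1})\Big(1-\sqrt{\Sigma_\ell/(8N)}\Big).$$

Subtracting this from $D_1$ proves (b). ∎

Part (a) matches the complexity term of Theorem 1 at $\rho=1/2$, and rescaling the scores gives any other margin. The larger of (a) and (b) matches the complexity term of Theorem 3.

The two losses can behave very differently. Take $D_j=2^{-j}$ and $b_j=2^j$, so that later stages are richer and have less at stake. For large $N$, the worst-case gap has order $\sqrt{S\ln(eS)/N}$ for the margin loss $L_{1/2}$, but order $S/\sqrt N$ for the ramp loss.

Theorem 2 is also tight when $D_1/D_S$ is bounded, since its complexity term is at most $\kappa(D_1/D_S)\Psi(D_1\bar G_1,\ldots,D_S\bar G_S)$. This covers classification with feature costs whenever the larger misclassification penalty is at least the total feature cost.

## 7 Conclusion

We have determined how the costs and complexities of the stages combine in the risk of a stopping pipeline. For the margin loss, the optimal complexity term is $\Psi(D_1\bar G_1,\ldots,D_S\bar G_S)$, for arbitrary stage classes. For the catSVM loss with kernel classes, one further term is necessary and sufficient. It arises because the ramp gives credit for arbitrarily small margins.

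Two questions remain open. For general classes with widely varying cost ranges, Theorem 2 may exceed our lower bounds by a factor of order at most $\sqrt{\ln(eS)}$, and we have not shown that Theorem 3 extends to such classes. In addition, the square-root dependence on $S$ uses worst-case Gaussian complexities. For normalized kernels such as the RBF kernel this loses nothing against the trace bound used in [1], but a version computed from the sample would be useful for other classes.
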